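\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}{Procedure}

\newcommand{\dist}{\mathsf{dist}}
\newcommand{\hop}{\mathsf{hop}}
\newcommand{\lev}{\mathsf{level}}
\newcommand{\DT}{\mathsf{DistThrough}}
\newcommand{\poly}{\operatorname{poly}}

\title{Hop-Bounded Filtered Broadcast over One-Way Links\\ Needs Randomness When Weights Are Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The near-linear time distributed all-pairs shortest paths algorithm of Bernstein and Nanongkai [STOC'19] rests on the following primitive. Every node $b$ in a set $B$ holds a number $x(b)$, every node $v$ knows its distances from $B$, and $v$ must learn $\min_{b\in B}\,(x(b)+\dist(b,v))$. If all distances from $B$ are attained within $h$ hops, their \emph{Random Filtered Broadcast} takes $\tilde O(h)$ rounds and sends $O(\log^2 n)$ messages per edge, where Bellman-Ford may send $h$. It works with one-way links and arbitrary weights.

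We show that in this setting randomness is necessary. With one-way links and weights of $\poly(n)$ bits, every deterministic $T$-round algorithm sends $\Omega(h)$ messages over some edge, whenever $h\le T\le n^{1/c}$ for an absolute constant $c$. This holds even if messages have unbounded size. Bellman-Ford therefore has optimal deterministic congestion in this range, and randomness gives an exponential improvement. A polynomial gap remains for all $n^{\epsilon}\le h\le n^{1-\epsilon}$.

For $k$ simultaneous instances in the same setting, with $kh\le n^{1/c}$, we prove a tight $\Omega(kh)$ round bound for deterministic algorithms whose messages carry a header of at most $n$ bits and data from $O(1)$ instances, with no coding across instances. The randomized bound is $\tilde O(k+h)$. Some restriction on messages is needed for the round bound: on these long weights, cutting numbers into digits gives $O(k+h)$ rounds deterministically.
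\end{abstract}

\tableofcontents

\section{Introduction}

We study shortest paths in a synchronous $n$-node network whose edges are directed and weighted, and in which messages travel only along edge directions. The \emph{dilation} of an algorithm is its number of rounds. Its \emph{congestion} is the largest number of messages that it sends over one edge. Congestion matters because many algorithms of low congestion can be run together in little more time than one \cite{Gha15}.

Bernstein and Nanongkai \cite{BN19} solved exact all-pairs shortest paths (APSP) in $\tilde O(n)$ rounds, which is optimal up to polylogarithmic factors. Unlike the fastest earlier algorithm, theirs needs neither two-way links nor scaling, so its bounds do not depend on the size of the weights. Its main step solves the problem $\DT$. Each node $b$ of a set $B$ holds an estimate $x(b)$ of its distance from a source. Each node $v$ knows $\dist(b,v)$ for all $b\in B$, and wants
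\[
y(v)=\min_{b\in B}\bigl(x(b)+\dist(b,v)\bigr).
\]
In the \emph{$h$-hop} version, every finite distance from a node of $B$ is attained by a path with at most $h$ edges. Bellman-Ford then has dilation $h$ and congestion $h$. Random Filtered Broadcast has dilation $O(h\log n)$ and, with high probability, congestion $O(\log^2 n)$ \cite[Observation 4.4, Corollary 4.6]{BN19}. With random scheduling it handles $k$ sources in $\tilde O(k+h)$ rounds instead of $kh$.

Bernstein and Nanongkai propose this as a general primitive, and they name derandomization of their APSP bound as the key open problem. It is natural to ask whether the primitive itself has a deterministic counterpart.

\paragraph{Our result.}
In the generality in which it was proved, the $h$-hop primitive has none. Below, $W$ bounds the weights and the inputs, and $c$ is an absolute constant.

\begin{theorem}\label{thm:one}
Consider deterministic algorithms for single-source $h$-hop $\DT$ over one-way links, with $W\ge 2^{n^c}$ and messages of unbounded size.
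\begin{enumerate}
\item If $24\le h\le T\le n^{1/c}$, then dilation at most $T$ forces congestion $\Omega(h)$.
\item For every $\epsilon>0$ there is a $\gamma>0$ such that, for large $n$ and $n^{\epsilon}\le h\le n^{1-\epsilon}$, dilation at most $hn^{\gamma}$ forces congestion more than $n^{\gamma}$.
\end{enumerate}
\end{theorem}

The first bound is tight. Allowing the dilation to be any fixed polynomial in $h$ saves only a constant factor over Bellman-Ford. For $h=n^{\Theta(1)}$, the randomized congestion is polylogarithmic and the deterministic congestion is polynomial. The theorem assumes nothing about what the algorithm computes or sends. It holds even if each node knows the whole weighted network upstream of it.

For many sources we obtain a bound on the number of rounds. Call an algorithm \emph{source-separated} if each message consists of a header of at most $n$ bits and some \emph{records}, where a record has any length but is computed from the data of one source (Definition~\ref{def:sep}). Bellman-Ford and the scheduled copies of Random Filtered Broadcast are of this kind.

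\begin{theorem}\label{thm:many}
Let $h\ge 24$, $kh\le n^{1/c}$ and $W\ge 2^{n^c}$. Every deterministic source-separated algorithm for $k$-source $h$-hop $\DT$ over one-way links, with at most $r$ records per message, needs $\Omega(kh/r)$ rounds.
\end{theorem}

For $k=h$ and $r=O(1)$ this is a nearly quadratic gap from the randomized bound. The dependence on $r$ is necessary. Appendix~\ref{app} gives a deterministic algorithm that cuts numbers into short pieces and packs many pieces into one message. It takes $O(k+h)$ rounds when $\log W\ge h\log h$. So on our instances either randomness or a form of scaling beats the $kh$ rounds of Bellman-Ford, while no deterministic schedule of whole distance estimates does so by more than a constant factor.

\paragraph{Other related works.}
For unweighted graphs, Lenzen and Peleg \cite{LP13} compute $h$-hop distances from $k$ sources deterministically in $O(k+h)$ rounds. For polynomial weights, $\tilde O(k+h)$ rounds are enough to approximate them \cite{Nan14,LP15}. Ghaffari and Trygub \cite{GT24} compute exact single-source distances deterministically with polylogarithmic congestion and dilation $\tilde O(n)$, in undirected networks with polynomial weights. The deterministic APSP algorithm of Agarwal and Ramachandran \cite{AR20} allows arbitrary weights, and it pays $h$ rounds per source to extend paths by $h$ hops.

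On the lower bound side, the closest statement that we know is due to Lenzen and Patt-Shamir \cite{LP15}. They observe that finding the $\sigma$ nearest sources under exact $h$-hop-limited distances takes $\Omega(h\sigma)$ rounds, because the outputs need that many values from across one edge. Such a counting argument also applies to randomized algorithms, so it cannot prove Theorem~\ref{thm:one}. Bellman-Ford has been shown optimal in several sequential settings, for restricted algorithms \cite{JS16,Epp23} or under a hardness conjecture \cite{KP23}. Lower bounds for aggregation over one-way links are known when links may fail \cite{GS92} and when the network size or diameter is unknown \cite{KO11}. We know of no earlier polynomial gap between deterministic and randomized algorithms for $\DT$.

\paragraph{Techniques.}
With one-way links, a node cannot react to what is built downstream of its neighbors. An adversary can therefore grow the network while it watches the algorithm run. We show that a node of low congestion can be made to hold back the one value that matters, and that these delays accumulate while hop distances stay bounded.

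Several ingredients are borrowed. Unique paths come from vectors in convex position, as in the constructions of Behrend \cite{Beh46} and Hesse \cite{Hes03}. Frederickson and Lynch \cite{FL87} used a large range of values to stop an algorithm from encoding them in the timing of messages. Hiding information at a random digit, after revealing the earlier digits, comes from round elimination \cite{MNSW98}. One selection step is the moving-knife rule of Dubins and Spanier \cite{DS61}.

\paragraph{Remark.}
We prove no lower bound for APSP itself, which uses the primitive with $h=n$. Our networks are acyclic, so with dilation $n$ each node could wait for its in-neighbors and then send once. Our proof also needs both one-way links and long weights.

\section{High-Level Overview}

Consider one source and a node $g$, called a \emph{gate}, with a single outgoing edge. It receives $q$ candidate values one after another, each better than the one before. If its congestion is much less than $q$, then for most $i$ it is quiet between arrivals $i$ and $i+1$. Now make all candidates after the $i$th bad. The gate cannot notice this before they arrive, so it is still quiet. But now candidate $i$ is the true minimum, and it leaves $g$ late.

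One gate gains little, since the delayed value only becomes as late as another value already was. The useful fact is that it has become late \emph{using few hops}. For every $b\in B$ and every hop budget, we keep the node at which $x(b)$ is the true minimum and arrives latest. We feed these nodes into new gates, with a different budget for each candidate, in such a way that any delay improves one entry of this table. After polynomially many gates, some value never reaches a node that needs it.

To keep the network small we must reuse each $x(b)$ in many gates, and this raises two difficulties. First, messages are unbounded, so a gate can pass on all the values that it has seen. A later gate might then learn $x(b)$ early by a side route. We prevent this by placing the gates on straight lines whose directions are in convex position. Information that leaves the line of $b$ can never return to it.

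Second, the weights at a gate must nearly cancel the inputs, so that the adversary controls the order of the candidates. The gate sees these weights, and they might reveal the winner. We therefore choose the inputs at random and let each gate decide its winner at a fresh random digit. The pattern of communication so far says almost nothing about that digit, so the digit masks the adversary's choice.

\section{Preliminaries}

\subsection{The Model}

The network is a directed graph on $n$ nodes with distinct IDs in $[n]=\{1,\dots,n\}$ and integer weights in $[0,W]$. In each round a node may send a message along each outgoing edge, and the message arrives at the end of the round. Local computation is free.

The \emph{ancestors} of $v$ are the nodes that can reach $v$, including $v$. For the lower bound we give $v$ the following \emph{static knowledge}: all parameters, the IDs of its ancestors, which ancestors lie in $B$, and all weighted edges that leave an ancestor. This includes its incident edges and its distances from $B$. The \emph{state} of $v$ consists of its static knowledge, its inputs, and the messages that it has received in each round.

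\subsection{Notation and Problem Definition}

Let $\hop(b,v)$ be the least number of edges on a shortest path from $b$ to $v$.

\begin{definition}[$k$-source $h$-hop $\DT$]
Each node $b$ in a set $B$ has an input $x_s(b)\in\{0,\dots,W\}\cup\{\infty\}$ for each \emph{source} $s\in[k]$. The instance is \emph{legal} if $\hop(b,v)\le h$ whenever $b\in B$ can reach $v$. On a legal instance, each node $v$ must output $y_s(v)=\min_{b\in B}(x_s(b)+\dist(b,v))$ for every $s$.
\end{definition}

As in \cite[Algorithm 2]{BN19}, the inputs may be arbitrary numbers.

\begin{definition}[Source-separated algorithm]\label{def:sep}
A message consists of a header of at most $n$ bits and at most one \emph{$s$-record} for each source $s$. Its \emph{envelope} is the header together with the set of sources that have a record. Sending nothing counts as a special envelope. The envelope may be any function of the sender's state. An $s$-record is a string of any length. It may be any function of the sender's static knowledge, the envelopes that it has sent or received (including the current one), its input for $s$, and the $s$-records that it has received. The \emph{load} of an edge is the total number of records sent over it.
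\end{definition}

For $k=1$ every algorithm is source-separated: put each whole message into a record. The largest load is then the congestion.

\subsection{Arrival Times}

Fix a run of a deterministic source-separated algorithm, a node $b\in B$ and a source $s$. A \emph{chain} from $b$ is a path from $b$ whose edges carry $s$-records in strictly increasing rounds. The \emph{arrival time} $\alpha_b(v)$ is the earliest round in which a chain from $b$ ends at $v$. We set $\alpha_b(b)=0$, and $\alpha_b(v)=\infty$ if there is no chain. In our instances each $b$ has a finite input for just one source, which is always the $s$ meant here. Arrival times depend only on the envelopes.

\begin{lemma}\label{lem:influence}
Let $F$ be a set of nodes that contains all ancestors of its members. Consider two runs on the same network whose inputs differ only in $x_s(b)$, and in which the nodes of $F$ send the same envelopes. Then each $v\in F$ has the same state in both runs at the end of every round $m<\alpha_b(v)$.
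\end{lemma}

\begin{proof}
By induction on the rounds, the nodes of $F$ send the same records for all sources other than $s$. For $s$ we use induction on $m$. If $0<\alpha_b(v)$ then $v\ne b$, so its initial states agree. Suppose that $v$ receives an $s$-record from $v'$ in a round $m<\alpha_b(v)$. Then $\alpha_b(v')\ge m$, since otherwise a chain would extend to $v$. So $v'$ had the same state after round $m-1$, and it sends the same record.
\end{proof}

\section{The Lower Bound}

Both theorems of the introduction follow from the next one.

\begin{theorem}\label{thm:main}
There is a constant $c_0\ge1$ with the following property. Let $k\ge1$, $q\ge2$ and $T\ge h\ge 12q$ be integers, let $n\ge h\,(kqT/h)^{c_0}$, and let $W\ge2^{n^{c_0}}$. Every deterministic source-separated algorithm that solves $k$-source $h$-hop $\DT$ over one-way links in $T$ rounds puts load more than $kq/4$ on some edge of some legal instance.
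\end{theorem}

Assume for a contradiction that an algorithm is correct and always has load at most $kq/4$. Set
\[
\ell=\Bigl\lfloor\frac h{4q}\Bigr\rfloor\ge3,\qquad \rho=\lceil T/\ell\rceil,\qquad L=256q^2\rho,\qquad M=L(k^2+q^2).
\]

\paragraph{Lines and sites.}
A \emph{line} is a triple $b=(p,s,a)$ with $p\in[2M]^3$, $s\in[k]$ and $a\in[q]$. Its \emph{source} is $s$ and its \emph{velocity} is $(s,a,s^2+a^2)$. It passes through the points $(t,\,p+t(s,a,s^2+a^2))$ for $t=0,\dots,L$. We call $t$ the \emph{stage} of such a point. There are $N=8kqM^3$ lines.

A \emph{site} is a point $(t,z)$ with $t\in[L]$ and $z\in\{M+1,\dots,2M\}^3$. Exactly one line of each velocity passes through a site. These $kq$ lines, $q$ for each source, are its \emph{candidates}. Number the $S=LM^3$ sites in order of stage.

\paragraph{Inputs.}
Set
\[
\Delta=3n^4,\qquad R=20q^2,\qquad K=1600q^2\Delta,\qquad U=R^{(S+1)K},
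\]
and define the potentials $\phi_s(t,z)=4U(2sz_1-s^2t)$. They will keep the sources from interfering with one another. If a node $v$ is located at a point, we write $\phi_s(v)$ for the potential of that point.

The set $B$ has one node for each line $b=(p,s,a)$. It is also called $b$, it is located at $(0,p)$, and it has no incoming edges. Draw $\xi_b\in\{0,\dots,U-1\}$ uniformly and independently for each $b$. The input of $b$ is $x_s(b)=\phi_s(b)+\xi_b$ for its own source and $\infty$ for the others. We write $\xi_b$ in base $R$, most significant digit first, as $S+1$ \emph{blocks} of $K$ digits.

\paragraph{Ports and stubs.}
Some nodes are \emph{ports}. At first these are the nodes of $B$. When a port is created, it gets edges of weight $0$ to $Skq+1$ new nodes, called its \emph{stubs}. Each stub is later given at most one outgoing edge. IDs are assigned in order of creation.

All existing nodes other than unused stubs are \emph{settled}. We never add an edge at a settled node, and its ancestors are settled. Hence its behavior during all $T$ rounds does not depend on how the construction continues. The \emph{transcript} is the table of all envelopes sent by settled nodes, indexed by sender, receiver and round. Since $k,T\le n$, there are at most $2^{3n}$ envelopes and at most $2^\Delta$ transcripts.

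A line may \emph{own} some of the ports located on it. Each owned port $o$ has a level $\lev_b(o)$. At first $b$ owns only itself, with level $0$. For $0\le j\le 2q$ put
\[
\tau_b(j)=\max\bigl\{\alpha_b(o)+(j-\lev_b(o))\,\ell \;:\; b\text{ owns }o,\ \lev_b(o)\le j\bigr\}.
\]
Informally, we can make $x_s(b)$ arrive as late as round $\tau_b(j)$ by a path of $j\ell$ edges.

The adversary performs the following step for $\nu=1,\dots,S$, unless it halts earlier. Ties are broken by a fixed rule. The halting rule ensures that every $\tau_b(j)$ is finite when a step begins.

\begin{procedure}[Step $\nu$ of the adversary]\label{proc}\leavevmode
\begin{enumerate}
\item \emph{Rank the candidates.} For each source $s$ and for $i=1,\dots,q$, let $b_{s,i}$ be the not yet ranked candidate of site $\nu$ with source $s$ that minimizes $\tau_b(2i)$. It has \emph{rank} $i$, and its \emph{window} is the interval of rounds
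\[
J_{s,i}=\bigl(\tau_b(2i-2),\,\tau_b(2i)\bigr],\qquad\text{where } b=b_{s,i}.
\]

\item \emph{Toss coins.} Choose a uniformly random digit position in block $\nu$, and let $u$ be its place value. Independently for each $s$, let $I_s=q$ with probability $1/2$, and otherwise let $I_s$ be uniform in $[q]$. The \emph{offset} of $b=b_{s,i}$ is $\delta_b=i$ if $i\le I_s$, and $\delta_b=0$ if $i>I_s$.

\item \emph{Add a gate.} Create a \emph{gate} $g$ and a port $o_\nu$, both located at site $\nu$, and an edge $(g,o_\nu)$ of weight $0$.

\item \emph{Add lanes.} For each candidate $b=b_{s,i}$, take a port $o$ that attains $\tau_b(2i-2)$. Join $o$ to $g$ by a path of $(2i-1-\lev_b(o))\ell-1\ge2$ edges, through an unused stub and then new nodes. This path is a \emph{lane of $b$}. Its edges have weight $0$, except that the last one has the weight $w_b$ given by
\begin{equation}\label{eq:weight}
x_s(b)+\dist(b,o)+w_b=\phi_s(g)+(\xi_b\bmod u)-\delta_b\,u .
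\end{equation}

\item \emph{Add shortcuts.} For each $b\in B$ that can now reach $g$ and is not a candidate, add an edge of weight $\dist(b,g)$ from an unused stub of $b$ to $g$. This \emph{shortcut} changes no distance from $B$.

\item \emph{Assign owners.} For each $s$, the line $b=b_{s,I_s}$ becomes an owner of $o_\nu$, with $\lev_b(o_\nu)=2I_s-1$. If $\alpha_b(o_\nu)=\infty$ for one of these owners, \emph{halt}.
\end{enumerate}
\end{procedure}

If $b$ has source $s$ and rank $i'>i$, the ranking rule gives
\begin{equation}\label{eq:windows}
\max J_{s,i}\le\tau_b(2i)\le\tau_b(2i'-2).
\end{equation}
In particular, the windows of one source are disjoint.

At any time we can \emph{complete} the network to $n$ nodes. Add a sink, with edges of weight $0$ from one unused stub of each $b\in B$ and from as many new nodes as are needed. The result is acyclic, and it is connected when directions are ignored.

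\subsection{Correctness of the Construction (Procedure~\ref{proc})}

\begin{lemma}\label{lem:unique}
If $b$ is a candidate at the site of a gate $g$, then there is exactly one path from $b$ to $g$. It enters $g$ by the lane of $b$, and it has $(2i-1)\ell-1$ edges, where $i$ is the rank of $b$.
\end{lemma}

\begin{proof}
Let $b=(p,s,a)$, and first take a path without shortcuts. It consists of lanes and gate-to-port edges. Each lane joins two points of its own line, in increasing order of stage. Both ends of the path lie on $b$. So the velocity of $b$ is a convex combination, with positive coefficients, of the velocities of the lanes. The affine function
\[
(v_1,v_2,v_3)\mapsto v_3-2sv_1-2av_2+s^2+a^2
\]
takes the value $(s'-s)^2+(a'-a)^2$ at the velocity $(s',a',s'^2+a'^2)$. Hence all these velocities equal that of $b$. As the path starts on $b$, all its lanes are lanes of $b$ and all its gates lie on $b$.

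A path that uses a shortcut must begin with a shortcut from $b$ to a gate $g'$ that is not on $b$. By induction on the steps, $b$ can also reach $g'$ without shortcuts. This would give a shortcut-free path from $b$ to $g$ through $g'$, which we have just excluded.

Each gate has at most one incoming lane of $b$, so tracing back from $g$ gives exactly one path. By induction, the path from $b$ to a port that it owns with level $j$ has $j\ell$ edges. The length of the lane gives the stated count.
\end{proof}

The next lemma says that an owner's input determines the output of its port.

\begin{lemma}\label{lem:owner}
Every port $o$ satisfies $y_s(o)>\phi_s(o)-U$ for all $s$. If $o$ is owned by a line $b$ with source $s$, then
\[
y_s(o)=x_s(b)+\dist(b,o)<\phi_s(o)+U .
\]
\end{lemma}

\begin{proof}
This is clear for the nodes of $B$. Consider a step with gate $g$, and assume the claim for all earlier ports. Since $qu\le qU/R<U$, the right side of \eqref{eq:weight} differs from $\phi_s(g)$ by less than $U$.

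Take a candidate $b'$ with source $s'$ whose lane starts at a port $o'$, located $\theta\ge1$ stages before $g$. For every $s$ we have
\[
\phi_s(g)-\phi_s(o')=4U\theta\bigl(s'^2-(s-s')^2\bigr).
\]
The case $s=s'$, together with \eqref{eq:weight} and the induction hypothesis, gives
\begin{equation}\label{eq:size}
|w_{b'}-4U\theta s'^2|<2U .
\end{equation}

Now fix $s$. Shortcuts do not change distances, so $y_s(g)$ is the minimum of $y_s(o')+w_{b'}$ over the lanes. If $s'\ne s$, then
\[
y_s(o')+w_{b'}>\phi_s(o')+4U\theta s'^2-3U
=\phi_s(g)+4U\theta(s-s')^2-3U\ge\phi_s(g)+U .
\]
If $s'=s$, then $y_s(o')+w_{b'}$ equals the right side of \eqref{eq:weight} for $b'$, because $b'$ owns $o'$. The minimum is therefore attained by the candidate of source $s$ with the largest offset, which is $b_{s,I_s}$. Since $y_s(o_\nu)=y_s(g)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:legal}
If $c_0$ is large enough, completing the network after any step gives a legal instance. This remains true if the offsets in that step are replaced by any numbers in $\{0,\dots,q\}$.
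\end{lemma}

\begin{proof}
There are at most $N+S$ ports, each with $Skq+1$ stubs. There are at most $S$ gates and $Skq$ lanes, each lane with at most $h$ nodes. The total is $h(kq\rho)^{O(1)}$. Since $\rho\le16qT/h$ and $kqT/h\ge2$, this is less than $n$.

Inequality \eqref{eq:size} holds for any offsets in $\{0,\dots,q\}$. So lane weights lie between $0$ and $6ULk^2$, and shortcut weights are at most $n$ times this bound. Finite inputs lie between $0$ and $17kMU$. As $\log U=n^{O(1)}$, all these numbers are at most $W$.

Suppose that $b\in B$ can reach a gate $g$. If $b$ is a candidate there, then $\hop(b,g)<2q\ell$ by Lemma~\ref{lem:unique}. Otherwise the shortcut gives $\hop(b,g)\le2$. So every port that $b$ reaches has hop distance at most $2q\ell$. All paths from $B$ to a stub or an inner node of a lane pass through one port and then follow at most $2q\ell$ further edges. The sink has hop distance $2$. Every finite hop distance from $B$ is thus at most $4q\ell\le h$.
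\end{proof}

\subsection{A Gate Cannot See Ahead}

Fix $\nu$. Let $\Pi$ be the transcript just before step $\nu$, or the final transcript if the adversary has already halted. The \emph{history} consists of $\Pi$, the coins of the earlier steps, and blocks $1,\dots,\nu-1$ of all the $\xi_b$.

The history determines the network built so far, its owners and levels, and all arrival times at settled nodes. This follows by induction on the steps. Each earlier transcript is a restriction of $\Pi$, and the digits after the chosen position cancel in \eqref{eq:weight}. In particular, the history determines whether step $\nu$ is executed, and its ranks and windows.

Let $Q_{s,i}$ be the event that step $\nu$ is executed and its gate sends no $s$-record to $o_\nu$ during $J_{s,i}$. Probabilities are over the $\xi_b$ and the adversary's coins, which we regard as drawn for all steps in advance.

\begin{lemma}\label{lem:hybrid}
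For all $s$ and $i$, we have $\Pr[Q_{s,i}\mid I_s=i]\ge\Pr[Q_{s,i}\mid I_s=q]-\frac1{10}$.
\end{lemma}

\begin{proof}
For a line $b$, let $D_b$ be the digit of $\xi_b$ at the position chosen in step $\nu$. Let $Z_b$ consist of the history, this position, the digits of $\xi_b$ before it, and all $\xi_{b'}$ with $b'\neq b$. Let $\varepsilon_b$ be the total variation distance between the law of $D_b$ given $Z_b$ and the uniform law.

We first bound $\varepsilon_b$. Given the earlier coins, the other $\xi_{b'}$ and the preceding digits, each digit of $\xi_b$ is uniform. Under this conditioning, the mutual informations between $\Pi$ and the $K$ digits of block $\nu$ sum to at most $H(\Pi)\le\Delta$, by the chain rule. The position is uniform and independent of all these variables. Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{eq:pinsker}
\mathbb E[\varepsilon_b]\le\sqrt{\Delta/K}=\frac1{40q}.
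\end{equation}

Now fix $I_{s'}$ for all $s'\ne s$. The cases $I_s=q$ and $I_s=i$ differ only in the offsets of the candidates of source $s$ with rank above $i$. Go through the $q$ candidates of source $s$ in order of ID, and switch the offset of each from its value in the first case to its value in the second. By Lemma~\ref{lem:legal}, all the intermediate instances are legal. We bound the effect of switching one line $b$, conditioned on $Z_b$. Nothing changes unless the step is executed and $b$ has rank $i'>i$, so assume this.

The variable $Z_b$ determines the lane weights of all other candidates. By \eqref{eq:weight},
\[
w_b=C-u\,(D_b+\delta_b),
\]
where $C$ is determined by $Z_b$. So the sum $D_b+\delta_b$ determines the new network, including its shortcuts. We claim that it also determines whether $Q_{s,i}$ occurs.

Take two pairs $(\xi_b,\delta_b)$ that are consistent with $Z_b$ and have the same sum. They give two runs on the same network with the same $\Pi$. Let $o$ be the port at which the lane of $b$ starts, and let $\lambda$ be the number of edges of that lane. Apply Lemma~\ref{lem:influence} to the nodes settled before step $\nu$. It shows that $o$ sends the same messages in both runs up to round $\alpha_b(o)$. Messages move one edge per round, so $g$ receives the same messages from this lane up to round
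\[
\alpha_b(o)+\lambda-1=\tau_b(2i'-2)+\ell-2 .
\]
By \eqref{eq:windows}, this round is later than all of $J_{s,i}$. By Lemma~\ref{lem:unique}, $b$ is not an ancestor of any other in-neighbor of $g$, so those nodes behave identically in the two runs. Hence $g$ sends the same messages throughout $J_{s,i}$, which proves the claim.

Shifting a uniform digit by at most $q$ changes its law by at most $q/R$ in total variation. So the switch changes the conditional probability of $Q_{s,i}$ by at most $2\varepsilon_b+q/R$. By \eqref{eq:pinsker}, the $q$ switches together change its probability by at most
\[
q\Bigl(\frac2{40q}+\frac q{20q^2}\Bigr)=\frac1{10}. \qedhere
\]
\end{proof}

\subsection{Delays Accumulate}

Say that source $s$ \emph{succeeds} in step $\nu$ if $Q_{s,I_s}$ occurs. That is, the gate sends no $s$-record during the window of the true winner.

\begin{lemma}\label{lem:many}
If step $\nu$ is executed with probability $\pi\ge1/2$, then its expected number of successes is at least $3k/40$.
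\end{lemma}

\begin{proof}
The edge $(g,o_\nu)$ has load at most $kq/4$, and the windows of each source are disjoint. So whenever the step is executed, at most $kq/4$ of the events $Q_{s,i}$ fail. Since $\Pr[I_s=q]\ge1/2$,
\[
\sum_{s,i}\Pr[\text{the step is executed and }Q_{s,i}\text{ fails}\mid I_s=q]\le\frac{\pi kq}2 .
\]
Execution is independent of $I_s$, so $\sum_{s,i}\Pr[Q_{s,i}\mid I_s=q]\ge\pi kq/2$. Each value of $I_s$ has probability at least $1/(2q)$. By Lemma~\ref{lem:hybrid}, the expected number of successes is at least
\[
\frac1{2q}\sum_{s,i}\Pr[Q_{s,i}\mid I_s=i]\ge k\Bigl(\frac\pi4-\frac1{20}\Bigr)\ge\frac{3k}{40}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
The total number of successes is always at most $2Nq\rho$.
\end{lemma}

\begin{proof}
Suppose that $s$ succeeds in step $\nu$. Let $i=I_s$ and $b=b_{s,i}$, and charge the success to the pair $(b,i)$. We use the values of $\tau_b$ from the start of the step.

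By Lemma~\ref{lem:unique}, a chain from $b$ to $o_\nu$ follows the lane of $b$, so it reaches the gate after round $\tau_b(2i-2)$. It cannot leave the gate during $J_{s,i}$. Hence $\alpha_b(o_\nu)>\tau_b(2i)$.

We have $\tau_b(2i)\ge\ell$. If an earlier success charged to $(b,i)$ created the port $o$, then $\lev_b(o)=2i-1$, and so $\tau_b(2i)\ge\alpha_b(o)+\ell$. The $j$th success charged to $(b,i)$ therefore has arrival time above $j\ell$. Finite arrival times are at most $T$, and an infinite one halts the adversary. So each of the $Nq$ pairs is charged at most $\rho+1\le2\rho$ times.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the adversary halts with probability more than $1/2$. Otherwise every step is executed with probability at least $1/2$. By Lemma~\ref{lem:many}, the expected number of successes is then at least
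\[
\frac{3k}{40}\,LM^3=19.2\,kq^2\rho M^3>16\,kq^2\rho M^3=2Nq\rho,
\]
which contradicts Lemma~\ref{lem:few}.

Call a line $b$ \emph{exposed} if every change to the last block of $\xi_b$ changes the final transcript, when the coins and all other digits are kept fixed. For each setting of the coins and the other digits, at most $2^\Delta$ of the $R^K$ values of this block make $b$ exposed. So some line is exposed with probability at most $N2^\Delta/R^K<1/2$.

Hence there is an outcome in which the adversary halts and no line is exposed. In it, some line $b$ with source $s$ owns a port $o$ with $\alpha_b(o)=\infty$. Change the last block of $\xi_b$ without changing the final transcript. The history before each step is unchanged, so the adversary builds the same network with the same owners. Complete this network. We obtain two legal instances that differ only in $x_s(b)$.

By Lemma~\ref{lem:influence}, applied to the settled nodes, $o$ gives the same output on both instances. By Lemma~\ref{lem:owner}, the correct output on each is $x_s(b)+\dist(b,o)$, and these two values differ. So the algorithm is incorrect.
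\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:many}]
Take $c=2c_0+1$. For one source, every algorithm is source-separated and its largest load is its congestion. The first part of Theorem~\ref{thm:one} is Theorem~\ref{thm:main} with $q=\lfloor h/12\rfloor$, since $h(qT/h)^{c_0}\le T^{c}\le n$.

For the second part take $\gamma=\epsilon/(3c_0)$, $q=\lceil4n^\gamma\rceil$ and $T=\lceil hn^\gamma\rceil$. For large $n$ we have $h\ge12q$ and $(qT/h)^{c_0}\le n^\epsilon$. So the congestion exceeds $q/4\ge n^\gamma$.

For Theorem~\ref{thm:many} we may assume that the algorithm ends within $T=kh$ rounds. With $q=\lfloor h/12\rfloor$ we have $h(kqT/h)^{c_0}\le(kh)^c\le n$. So some edge carries more than $kq/4$ records, which takes more than $kq/(4r)$ rounds.
\end{proof}

\section{Open Problems}

The main question left is whether Theorem~\ref{thm:one} holds for polynomial weights. Our adversary spends fresh digits on every gate, and it would need a way to reuse them. We also do not know what happens with two-way links, where later gates can send information back to earlier ones.

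Theorem~\ref{thm:many} does not cover algorithms that add up numbers belonging to different sources. Does the $\Omega(kh)$ bound hold for all deterministic algorithms that use only additions and comparisons and send $O(1)$ numbers per message?

Finally, Random Filtered Broadcast uses two resources, random bits and known distances from $B$. We have shown that the first is needed for one-way links and arbitrary weights. Can a randomized algorithm achieve dilation $\tilde O(h)$ and polylogarithmic congestion without the second?

\appendix

\section{Bellman-Ford with Short Updates}\label{app}

We show that Theorem~\ref{thm:many} needs its limit on the number of records per message. As in scaling algorithms \cite{Gab85}, we handle the leading digits first. Let $\Lambda=\lceil\log_2(nW+1)\rceil$, so that every finite output is below $2^\Lambda$.

\begin{theorem}
Over one-way links with $\Lambda$-bit messages, $k$-source $h$-hop $\DT$ can be solved deterministically in $O(k+h+kh\log\Lambda/\Lambda)$ rounds. This is $O(k+h)$ when $\log W\ge h\log h$.
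\end{theorem}

\begin{proof}
Let $\mu=\lceil\Lambda/h\rceil+4$ and $\eta=2^{1-\mu}$. Each node $v$ keeps an estimate $d_s(v)$ for each source, initially $2^\Lambda$, and copies of the estimates of its in-neighbors. Put $x_s(v)=\infty$ for $v\notin B$. In each of $2h$ phases, $v$ computes
\[
f=\min\Bigl\{d_s(v),\ x_s(v),\ \min_{(v',v)}\bigl(d_s(v')+w(v',v)\bigr)\Bigr\}.
\]
It rounds $d_s(v)-f$ down to its $\mu$ leading bits, subtracts the result from $d_s(v)$, and sends that result to its out-neighbors in floating-point form. A phase sends $k(\mu+O(\log\Lambda))$ bits per edge, so it takes $O(1+k/h+k\log\Lambda/\Lambda)$ rounds. This gives the stated running time.

The new estimate lies between $f$ and $f+\eta(d_s(v)-f)$. In particular, $d_s(v)\ge\min\{y_s(v),2^\Lambda\}$ always holds. A node whose estimate stays at $2^\Lambda$ outputs $\infty$.

Suppose that $y_s(v)$ is finite. It is attained by a path $v_0,\dots,v_j=v$ with $v_0\in B$ and $j\le h$, and each prefix of this path attains $y_s$ at its own endpoint. Let $e_i(t)$ be the value of $d_s(v_i)-y_s(v_i)$ after $t$ phases, and put $e_{-1}(t)=0$. Then $e_i(0)\le2^\Lambda$ and
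\[
e_i(t)\le e_{i-1}(t-1)+\eta\,e_i(t-1).
\]
Induction on $t$ gives $e_i(t)\le2^{\Lambda+t}\eta^{\,t-i}$. Hence $e_j(2h)\le2^\Lambda(4\eta)^h<1$. The error is a nonnegative integer, so it is zero.
\end{proof}

\end{document}
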